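# When One Graph Neural Network Is Enough: Tree Forcing and Sign-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs converge in the tree distance exactly when the outputs of all message-passing graph neural networks (MPNNs) converge. We ask for which limits a single network suffices, and how large it must be. For every finite graph, we determine the number of scalars that such a network must send along each edge, up to a factor of five. The answer involves sign-rank and is linear in the order for almost all graphs. For graphons, we characterize exactly the induced subgraphons of those forced by one MPNN, and we show that finitely many tree densities give the same class. In particular, a class of graphs occurs in a graphon forced by finitely many trees if and only if it has bounded sign-rank. We also show that the compactness and finite-dimensionality conjectures of Lovász and Szegedy on finitely forcible graphons, both false in general, hold for forcing by trees.

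## 1 Introduction

Message-passing graph neural networks (MPNNs) are a standard tool for learning on graphs. They distinguish the same graphs as the 1-dimensional Weisfeiler–Leman test (1-WL) [20, 24]. Böker, Levie, Huang, Villar, and Morris [6] made this statement topological: two graphons are close in the tree distance if and only if all MPNNs of suitably bounded depth and Lipschitz constant have close outputs on them. Their theorem quantifies over an infinite family of networks, while in practice one evaluates a single network. It does not say when the output of one network can certify convergence to a given target.

**Present work.** An MPNN *recognizes* a graphon $W$ if every sequence of graphs whose outputs converge to the output on $W$ converges to $W$ in the tree distance. It *forces* $W$ if its output determines $W$ up to weak isomorphism. Its *message dimension* is the number of scalars it sends along an edge, summed over all layers. Our main result identifies the structures that can be forced.

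**Theorem 1 (informal).** The following are equivalent for every graphon $W$:

1. $W$ is an induced subgraphon of a graphon forced by one MPNN.
2. $W$ is an induced subgraphon of a graphon forced by finitely many tree densities.
3. $W$ is determined among all graphons by finitely many products $T_Wf_1,\dots,T_Wf_D$ of its operator with bounded functions.

Condition 3 is closely tied to sign-rank. The graph classes that occur in such graphons are exactly those of bounded sign-rank (Corollary 8).

We also prove a structure theorem for recognizable graphons (Theorem 2). It shows, for example, that no MPNN recognizes $W(x,y)=(x+y)/2$, although one round of the 1-WL separates all its points. For graphs, it yields bounds on the message dimension that are tight up to a constant factor (Theorem 4). If the 1-WL separates all vertices of $G$ within $r$ rounds, the least message dimension of an MPNN recognizing $G$ lies between $\operatorname{sr}(G)/2$ and $\operatorname{sr}(G)+2r$, where $\operatorname{sr}$ denotes sign-rank.

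*In summary, the 1-WL describes what all MPNNs can certify together, and sign-rank limits what one of them can certify alone.*

### 1.1 Related work and motivation

**Fine-grained expressivity.** Grebík and Rocha [12] extended the 1-WL to graphons, and Böker [5] introduced the tree distance. The connection to MPNNs [6] has since been extended to attributed and sparse graphs [21, 3]. These results concern families of networks. Single networks with bi-Lipschitz guarantees are known on graphs of bounded order; see [23].

**Width of MPNNs.** One-dimensional real features suffice to match the 1-WL on finite graphs [2, 7]. The depth–width lower bounds of Loukas [14] assume messages with boundedly many bits. Our lower bounds allow exact real arithmetic and arbitrary update functions. They apply because recognition requires a gap in the output that does not vanish as the competing graphs grow.

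**Finite forcibility.** A graphon is finitely forcible if the densities of finitely many graphs determine it. Step graphons are finitely forcible [17]. Lovász and Szegedy [19] conjectured that the space of typical vertices of every finitely forcible graphon is compact and finite-dimensional. Both conjectures were disproved [11, 10]. Cooper, Král', and Martins [8] then showed that every graphon is an induced subgraphon of a finitely forcible one.

Theorem 1 determines how much of this universality survives when only trees may be counted. To our knowledge, this question has not been considered. We borrow two ideas from [11, 8]: identifying parts by their degrees, and encoding infinitely many bits in one real parameter. Their constraints use graphs with cycles, so the forcing mechanism has to be different.

**Sets of uniqueness.** Condition 3 generalizes the problem of determining a set from its marginals, studied by Lorentz [15] and by Fishburn, Lagarias, Reeds, and Shepp [9]. We adapt the duality between switching configurations and additive representations from that literature. The passage from bounded VC dimension to compactness of the vertex space is due to Lovász and Szegedy [18].

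## 2 Background

**Graphs and graphons.** A *graphon* is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$. Its operator is $T_Wf(x)=\int W(x,y)f(y)\,dy$. We identify functions that agree almost everywhere, write $\lambda$ for Lebesgue measure, and view graphs as step graphons. Two graphons are *weakly isomorphic* if they have the same homomorphism densities. Pullbacks of one kernel along measure-preserving maps are weakly isomorphic, and weakly isomorphic graphons have equal $L^2$ norms [16].

We call $W$ an *induced subgraphon* of $W^*$ if $W(x,y)=W^*(\gamma x,\gamma y)$ for some $\gamma\in(0,1]$. The *space of typical vertices* of $W$ is the support in $L^1[0,1]$ of the distribution of the row $W(x,\cdot)$.

**The 1-WL for graphons.** The color $\mathsf i_{W,0}$ is constant, and $\mathsf i_{W,t+1}(x)$ is the push-forward of $W(x,y)\,dy$ under $\mathsf i_{W,t}$. The sequence of these colors is $\mathsf i_W(x)$. It lies in a compact metrizable space, and its distribution is denoted by $\nu_W$.

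Let $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ be the $\sigma$-algebras generated by the $\mathsf i_{W,t}$, and let $\mathcal C$ be the one generated by $\mathsf i_W$. By definition, $T_W$ maps $\mathcal C_t$-measurable functions to $\mathcal C_{t+1}$-measurable ones. The *reduced graphon* $\overline W=\mathbb E[W\mid\mathcal C\otimes\mathcal C]$ acts on $L^2(\mathcal C)$ as $W$ does, so it has the same colors. An *atom* is a color class of positive measure.

**Terms and trees.** A *term* is an expression built from real constants by sums, products, and a symbol $T$. Reading $T$ as $T_W$ turns a term $\tau$ into a function $\tau_W$. Expanding the term shows that $\int\tau_W$ is a linear combination of tree densities of $W$. We use two known facts.

- **(F1)** We have $\nu_U=\nu_W$ if and only if $U$ and $W$ have the same tree densities. The functions $\tau_W$ form a dense subspace of $L^2(\mathcal C)$ [12]; see also [6, Appendix D].
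- **(F2)** Convergence in the tree distance, weak convergence of $\nu_W$, and convergence of all MPNN outputs are equivalent. The set of all $\nu_W$ is compact, and those of graphs are dense in it [6].

**Message-passing graph neural networks.** As in [6], an $L$-layer MPNN starts from a constant $\mathbf h^{(0)}\in\mathbb R^{d_0}$ and computes
$$\mathbf h^{(t)}=\varphi_t\big(T_W\mathbf h^{(t-1)}\big)\in\mathbb R^{d_t},\qquad \mathbf h_W=\psi\Big(\int\mathbf h^{(L)}\Big).$$
The maps $\varphi_t$ and $\psi$ are Lipschitz on the bounded sets of possible inputs. The *messages* are the coordinates of $\mathbf h^{(0)},\dots,\mathbf h^{(L-1)}$. Their number, $D=d_0+\dots+d_{L-1}\ge L$, is the *message dimension*.

By (F2), an MPNN recognizes $W$ if and only if $\mathbf h_U=\mathbf h_W$ implies $\nu_U=\nu_W$ for all graphons $U$. It forces $W$ if $\mathbf h_U=\mathbf h_W$ implies that $U$ is weakly isomorphic to $W$. We use the same words for finite sets of trees, with their densities as the output.

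**Sign-rank.** Put $\sigma(1)=1$, $\sigma(0)=-1$, and $\sigma(p)=0$ for $0<p<1$. For a matrix $Q$ with entries in $[0,1]$, let $\operatorname{sr}(Q)$ be the least rank of a real matrix with sign pattern $\sigma(Q)$. For an adjacency matrix, this is the usual sign-rank of the graph.

A graphon $W$ has *sampled sign-rank* at most $s$ if, for every $n$ and almost all $x_1,\dots,x_n$, some matrix of rank at most $s$ has sign $\sigma(W(x_i,x_j))$ at every position $i\ne j$.

## 3 Structure of recognizable graphons

An MPNN accesses a graphon only by applying its operator to the messages. Given bounded measurable functions $\mathbf f=(f_1,\dots,f_D)$, call a symmetric kernel $K$ an *invisible perturbation* of $W$ if $W+K$ is a graphon and $T_Kf_l=0$ for every $l$. If $\mathbf f$ lists the messages on $W$, induction on the layers shows that the MPNN computes the same features on $W+K$ as on $W$.

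For a recognizable graphon, no such perturbation may change the distribution of colors. This has strong consequences.

**Theorem 2.** Suppose that an $L$-layer MPNN of message dimension $D$ recognizes $W$. Then:

1. The 1-WL stabilizes within $L$ rounds, that is, $\mathcal C=\mathcal C_L$ up to null sets.
2. Up to a null set, $\{0<\overline W<1\}$ is a union of products $A\times B$ of atoms, with at most $D$ atoms $B$ for each $A$.
3. $\overline W$ has sampled sign-rank at most $2D$.

**Corollary 3.** Under the same assumption, the space of typical vertices of $\overline W$ is compact and has upper Minkowski dimension at most $4D$. If the MPNN forces $W$, then $W=\overline W$. Hence both conjectures of Lovász and Szegedy hold for graphons forced by finitely many trees.

All proofs are in Appendix A.

## 4 Message dimension of graphs

When there are finitely many colors, the three conclusions of Theorem 2 account for the whole cost of recognition. Let $D(W)$ be the least message dimension of an MPNN that recognizes $W$.

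**Theorem 4.** Let $W$ be a graph, or any graphon with finitely many colors. Let $Q$ be the matrix of edge densities between its color classes. Let $\Delta$ be the largest number of entries from $(0,1)$ in a row of $Q$, and let $r$ be least with $\mathcal C_r=\mathcal C$. Then
$$\max\{\operatorname{sr}(Q)/2,\ \Delta,\ r\}\ \le\ D(W)\ \le\ \operatorname{sr}(Q)+\Delta+2r.$$
Moreover, finitely many trees recognize $W$.

The two bounds differ by a factor of at most five.

**Corollary 5.**

1. Almost all graphs $G$ of order $n$ have $D(G)=\Theta(n)$.
2. A graphon with $0<W<1$ is recognized by some MPNN if and only if it has finitely many colors. If it has $k$ colors, then $k\le D(W)\le3k$.

## 5 Universality of tree densities

The *probe dimension* $\operatorname{pd}(W)$ is the least $D$ for which some bounded measurable $f_1,\dots,f_D$ admit no nonzero invisible perturbation of $W$. Condition 3 of Theorem 1 means that $\operatorname{pd}(W)<\infty$. This parameter lies between two versions of sign-rank.

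**Lemma 6.** If $W=\mathbf 1[\Phi>0]$, where $\Phi(x,y)=\sum_{l=1}^Da_l(x)f_l(y)$ has measurable factors and is nonzero almost everywhere, then $\operatorname{pd}(W)\le D$. If $\operatorname{pd}(W)\le D$, then $W$ is $\{0,1\}$-valued and has sampled sign-rank at most $2D$.

The next theorem is the main step toward Theorem 1. The probes may be arbitrary measurable functions, and yet the trees depend only on their number.

**Theorem 7.** For every $D$, there is a finite set $\mathcal T_D$ of trees such that every graphon of probe dimension at most $D$ is an induced subgraphon of a graphon forced by $\mathcal T_D$.

The proof first forces an infinite path of atoms that runs a polynomial dynamical system. A dense orbit of this system forces uniform coordinates on the other parts. Further coordinates of the orbit encode the probes.

**Corollary 8.** A class $\mathcal G$ of graphs has bounded sign-rank if and only if some graphon forced by finitely many trees contains every member of $\mathcal G$ with positive induced density. The same holds with one MPNN in place of the trees.

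Graphons of finite probe dimension also realize every output of an MPNN.

**Theorem 9.** For every MPNN of message dimension $D$ and every graphon $W$, there is a graphon $W'$ with $\operatorname{pd}(W')\le D+1$ on which almost every point has the same features as on $W$, in every layer.

In particular, every optimization problem in finitely many tree densities that has an optimum has one of bounded sampled sign-rank.

## 6 Conclusion

We determined, up to a constant factor, the message dimension needed to recognize any graph. We also characterized the induced subgraphons of graphons forced by one MPNN or by finitely many trees.

Two questions remain open. First, we do not characterize the recognizable graphons with infinitely many colors themselves. The conditions of Theorem 2 are not sufficient (Appendix A.6). Second, we do not know whether every $\{0,1\}$-valued graphon of bounded sampled sign-rank has finite probe dimension.

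## A Proofs

### A.1 Invisible perturbations

Fix bounded measurable functions $\mathbf f=(f_1,\dots,f_D)$. We build invisible perturbations by averaging perturbations of finite samples.

Let $x_1,\dots,x_n$ be independent and uniform. Let $k$ be a symmetric matrix with zero diagonal, depending measurably on the sample, such that
$$0\le W(x_i,x_j)+k_{ij}\le1\quad\text{and}\quad\sum_jk_{ij}\mathbf f(x_j)=0.\tag{1}$$
Define its *average* by
$$K(x,y)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E[k_{ij}\mid x_i=x,\ x_j=y].$$
Then $K$ is symmetric and $W+K$ is a graphon. Moreover,
$$n(n-1)\,T_K\mathbf f(x)=\sum_i\mathbb E\Big[\sum_jk_{ij}\mathbf f(x_j)\Bigm|x_i=x\Big]=0,$$
so $K$ is invisible. For every bounded kernel $\Psi$,
$$n(n-1)\iint K\Psi=\mathbb E\sum_{i\ne j}k_{ij}\Psi(x_i,x_j).\tag{2}$$

**Lemma 10.** Let $\mathcal A$ be a sub-$\sigma$-algebra such that $\mathbf f$ is $\mathcal A$-measurable and $W$ is $\mathcal A\otimes\mathcal A$-measurable. If $W$ has no nonzero $\mathcal A\otimes\mathcal A$-measurable invisible perturbation, then its sampled sign-rank is at most $2D$.

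*Proof.* Given a sample, put $\sigma_{ij}=\sigma(W(x_i,x_j))$ and view each $f_l$ as a vector in $\mathbb R^n$. We work in the space of symmetric matrices with zero diagonal. Let $\mathcal L$ consist of the off-diagonal parts of the matrices
$$\sum_{l=1}^D(a_lf_l^\top+f_la_l^\top),\qquad a_l\in\mathbb R^n.$$
These matrices have rank at most $2D$, and $\mathcal L^\perp=\{k: kf_l=0\text{ for all }l\}$. Let $P$ be the relatively open cone of matrices with signs $\sigma_{ij}$. It suffices to show that $\mathcal L$ meets $P$ almost surely.

If $\mathcal L\cap P=\varnothing$, then some linear functional vanishes on $\mathcal L$ and is negative on $P$ [22, Theorem 11.2]. Hence there is $k\in\mathcal L^\perp$ with $\sigma_{ij}k_{ij}\le0$ for all $i\ne j$ and $\sum\sigma_{ij}k_{ij}=-1$. Take the one of least Euclidean norm, and multiply it by the largest factor in $(0,1]$ for which (1) holds. If $\mathcal L$ meets $P$, put $k=0$.

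This $k$ is a semialgebraic, hence Borel, function of the numbers $W(x_i,x_j)$ and $f_l(x_i)$. Its average is therefore $\mathcal A\otimes\mathcal A$-measurable and must vanish. Now (2) with $\Psi=\sigma\circ W$ shows that $\mathcal L\cap P=\varnothing$ has probability zero. ∎

**Lemma 11.** Let $\kappa\colon[0,1]\to[0,1]$ be measurable. There are bounded functions $g$ and $g'$, with $g$ a function of $\kappa$, that have the following property for every graphon $U$. Suppose that the tuples $(x,y_0,\dots,y_D)$ with distinct values $\kappa(y_j)$ and with $0<U(x,y_j)<1$ for all $j$ have positive measure. Then $U$ has an invisible perturbation $K$ with $\langle g',T_Kg\rangle>0$.

*Proof.* For $\mathbf x=(x_0,\dots,x_D)$, choose measurably a vector $\alpha(\mathbf x)$ with $\|\alpha(\mathbf x)\|_\infty=1$ and $\sum_i\alpha_i(\mathbf x)\mathbf f(x_i)=0$. Write $\alpha_{\mathbf x}[g]=\sum_i\alpha_i(\mathbf x)g(x_i)$. Call $\mathbf y$ *good* if the values $\kappa(y_j)$ are distinct.

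A nontrivial real exponential sum has finitely many zeros. By Fubini's theorem, there is thus a $\beta$ such that $g=e^{\beta\kappa}$ satisfies $\alpha_{\mathbf y}[g]\ne0$ for almost every good $\mathbf y$. The points $x_i,y_j$ are almost surely distinct. So the same argument gives $\beta'$ such that, with $g'(x)=e^{\beta'x}$,
$$\omega:=\alpha_{\mathbf x}[g']\,\alpha_{\mathbf y}[g]+\alpha_{\mathbf x}[g]\,\alpha_{\mathbf y}[g']\ne0$$
for almost every $(\mathbf x,\mathbf y)$ with $\mathbf y$ good.

Given $U$, let $\rho=\min_{i,j}\min\{U(x_i,y_j),1-U(x_i,y_j)\}$. By assumption, with positive probability $\mathbf y$ is good and $\rho>0$. On the sample $(\mathbf x,\mathbf y)$, let $k$ have the entry
$$\rho\operatorname{sgn}(\omega)\,\alpha_i(\mathbf x)\,\alpha_j(\mathbf y)$$
at positions $(x_i,y_j)$ and $(y_j,x_i)$, and zero elsewhere. It satisfies (1) for $U$. By (2), its average $K$ has $\langle g',T_Kg\rangle$ equal to a positive multiple of $\mathbb E[\rho|\omega|]>0$. ∎

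### A.2 Structure of recognizable graphons

**Lemma 12.** Let $\mathbf f$ list the messages of an MPNN on $W$, and let $K$ be an invisible perturbation of $W$.

1. If the MPNN recognizes $W$, then $T_K$ vanishes on $L^2(\mathcal C)$. In particular, $K=0$ if $K$ is $\mathcal C\otimes\mathcal C$-measurable.
2. If the MPNN forces $W$, then $K=0$.

*Proof.* All graphons $W_s=W+sK$ with $s\in[0,1]$ give the same output. In case 2, the polynomial $\|W+sK\|_2^2$ is therefore constant in $s$, so $K=0$.

In case 1, all $W_s$ have the same tree densities. We show by induction on terms that $\tau_{W_s}=\tau_W$. Constants, sums, and products are immediate. If the claim holds for $\tau$, then
$$\int\big((T\tau)^2\big)_{W_s}=\|T_W\tau_W+sT_K\tau_W\|_2^2$$
is constant in $s$. Hence $T_K\tau_W=0$, and the claim holds for $T\tau$. Thus $T_K$ annihilates every $\tau_W$, and (F1) completes the proof. ∎

*Proof of Theorem 2.* Replacing $W$ by $\overline W$ changes neither colors nor features, so assume $W=\overline W$. The messages $\mathbf f$ are $\mathcal C_{L-1}$-measurable.

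For part 1, both $\mathbf f$ and $T_W\mathbf f$ are $\mathcal C_L$-measurable. Hence $\mathbb E[W\mid\mathcal C_L\otimes\mathcal C_L]-W$ is invisible, and it vanishes by Lemma 12. Every $\tau_W$ is then $\mathcal C_L$-measurable, and (F1) gives $\mathcal C=\mathcal C_L$.

For part 2, let $\kappa$ be $\mathsf i_W$ followed by a Borel injection into $[0,1]$. The function $g$ of Lemma 11 is $\mathcal C$-measurable. By Lemma 12, the hypothesis of Lemma 11 must therefore fail for $W$. So for almost every $x$, the set $\{y:0<W(x,y)<1\}$ is covered, up to a null set, by at most $D$ atoms. By symmetry, $\{0<W<1\}$ lies in a union of products of atoms, and $W$ is constant on each such product.

Part 3 follows from Lemmas 12 and 10 with $\mathcal A=\mathcal C$. ∎

**Lemma 13.** The densities of any finite set of trees form the output of one MPNN.

*Proof.* Root the trees, and consider the subtrees formed by a vertex and all its descendants. Let layer $t$ hold the rooted density functions of those of height at most $t$. Each is a product, possibly empty, of coordinates of $T_W\mathbf h^{(t-1)}$. Averaging the last layer gives the densities. ∎

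*Proof of Corollary 3.* Write $\overline W=W_1+W_2$ with $W_1=\mathbf 1[\overline W=1]$, and sample independent uniform sequences $(x_i)$ and $(y_j)$.

By Theorem 2(3), almost surely the rows of each finite matrix $(W_1(x_i,y_j))$ are the positivity sets of vectors from a space of dimension at most $2D$. They therefore have VC dimension at most $2D$. Haussler's theorem [13] states that a family of VC dimension $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members at pairwise normalized Hamming distance at least $\varepsilon$.

Almost surely, the Hamming distances converge to the $L^1$ distances, and the sampled rows are dense in the support of the row distribution. Hence $O_D(\varepsilon^{-2D})$ balls of radius $\varepsilon$ cover almost all rows of $W_1$.

Almost every row of $W_2$ is supported on at most $D$ atoms and is constant on each. Discard atoms of measure below $\varepsilon/D$, and round the values to multiples of $\varepsilon$. This moves the row by at most $2\varepsilon$ and leaves $O_D(\varepsilon^{-2D})$ possibilities.

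The space of typical vertices of $\overline W$ is thus covered by $O_D(\varepsilon^{-4D})$ closed balls of radius $3\varepsilon$. It is closed in $L^1$, so it is compact, with the stated dimension bound.

Finally, $\overline W-W$ is invisible, so it vanishes when $W$ is forced. Lemma 13 gives the statement about trees. ∎

### A.3 Message dimension of graphs

*Proof of Theorem 4.* Let $C_1,\dots,C_k$ be the color classes, with measures $\mu_1,\dots,\mu_k$, and put $s=\operatorname{sr}(Q)$.

*Lower bound.* Theorem 2 gives $r\le L\le D$ and $\Delta\le D$. With positive probability, a sample of size $2k$ has $x_a,x_{k+a}\in C_a$ for every $a$. An off-diagonal block of the matrix from Theorem 2(3) then has sign pattern $\sigma(Q)$. Hence $s\le2D$.

*Upper bound.* If $r=0$, then $W$ is regular and $s+\Delta=1$. One layer suffices: it sends the message $1$ and outputs the mean squared deviation from the degree of $W$.

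Let $r\ge1$. Put $c_0=1$ and $c_t=p_t(Tc_{t-1})$, with polynomials $p_t$ chosen inductively as follows. Suppose that $Tc_{t-1}$ separates the round-$t$ classes of $W$, as it does for $t=1$. By interpolation, $c_t$ can take any prescribed values on these classes. A round-$(t+1)$ color is the vector of degrees into these classes. So for distinct values outside finitely many hyperplanes, $Tc_t$ separates the round-$(t+1)$ classes. Let $\gamma_a$ be the value of $c_r$ on $C_a$.

Let $\Phi$ have rank $s$ and sign pattern $\sigma(Q)$. Choose polynomials $f_1,\dots,f_s$ in $c_r$ whose value vectors on the classes span the row space of $\Phi$. Put $f_{s+j}=c_r^{\,j-1}$ for $1\le j\le\Delta$. Use the layers
$$\mathbf h^{(0)}=1,\qquad\mathbf h^{(t)}=(c_t,c_{t-1})\ \text{ for }1\le t<r,\qquad\mathbf h^{(r)}=(c_{r-1},f_1,\dots,f_{s+\Delta}).$$
Each layer is a polynomial function of the aggregated previous layer, and there are $2r+s+\Delta$ messages in total.

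Layer $r+1$ has access to $c_r$ and to every $Tf_l$. Choose polynomials $g_l$ with $Tf_l=g_l(c_r)$ on $W$. Let the network output the averages of $\prod_a(c_r-\gamma_a)^2$, of $\sum_l(Tf_l-g_l(c_r))^2$, and of the Lagrange polynomials for $\gamma_1,\dots,\gamma_k$ evaluated at $c_r$.

Suppose that $U$ gives the same output. Then the sets $C'_a=\{(c_r)_U=\gamma_a\}$ partition $[0,1]$ and have measures $\mu_a$. For almost every $x\in C'_a$, the vector
$$\xi_b=T_U\mathbf 1_{C'_b}(x)-\mu_bQ_{ab}$$
is orthogonal to the value vector of every $f_l$. In particular, $\sum_b\Phi_{ab}\xi_b=0$. Every summand is nonpositive, so $\xi_b=0$ whenever $Q_{ab}\in\{0,1\}$. At most $\Delta$ entries remain, and they vanish because Vandermonde matrices are invertible.

Thus almost every point of $C'_a$ has degree $\mu_bQ_{ab}$ into $C'_b$. By induction, each term takes the same value on $C'_a$ in $U$ as on $C_a$ in $W$. So $\nu_U=\nu_W$ by (F1). All outputs used are integrals of terms, so finitely many trees also recognize $W$. ∎

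*Proof of Corollary 5.* For almost all graphs, the 1-WL separates all vertices [4]. Then $Q$ is the adjacency matrix, $\Delta=0$, and $r\le n$. Almost all $m\times m$ sign matrices have sign-rank $\Omega(m)$ [1]. Apply this to an off-diagonal block with $m=\lfloor n/2\rfloor$, and use Theorem 4.

If $0<W<1$, then also $0<\overline W<1$. Theorem 2(2) then allows at most $D$ colors. If there are $k$ colors, Theorem 4 applies with $\operatorname{sr}(Q)=0$, $\Delta=k$, and $r<k$. ∎

### A.4 Probe dimension

*Proof of Lemma 6.* Multiplying $\Phi$ by positive functions of $x$ and of $y$, we may assume that its factors are bounded. A perturbation $K$ that is invisible for $f_1,\dots,f_D$ satisfies $\iint K\Phi=0$. Since $K\Phi\le0$ and $\Phi\neq0$ almost everywhere, $K=0$.

Now let $\operatorname{pd}(W)\le D$. Lemma 11 with $\kappa(x)=x$ shows that $W$ is $\{0,1\}$-valued. Lemma 10 with the Borel $\sigma$-algebra bounds its sampled sign-rank. ∎

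*Proof of Theorem 9.* Let $\mathbf f$ be the messages on $W$, and take $g,g'$ from Lemma 11 with $\kappa(x)=x$. The graphons $U$ with $T_U\mathbf f=T_W\mathbf f$ form a convex, weakly compact subset of $L^2$. The MPNN computes the same features on all of them.

Maximize $\langle g',T_Ug\rangle$ over this set. By Lemma 11, every maximizer is $\{0,1\}$-valued. The maximizers form a convex set, so there is only one, say $W'$. Consequently, the products with $f_1,\dots,f_D,g$ determine $W'$. ∎

### A.5 Universality of tree densities

We first work with labeled parts and then remove the labels.

A *frame* consists of finitely many probability spaces, called *sorts*, and a *block* $B_{PQ}\colon P\times Q\to[0,1]$ for each pair of distinct sorts, where $B_{QP}$ is the transpose of $B_{PQ}$. Terms on a sort $P$ are built from constants by sums, products, and expressions $T_{PQ}\tau$, where $\tau$ is a term on $Q$ and $T_{PQ}$ is the operator of $B_{PQ}$. Write $\deg_{PQ}=T_{PQ}1$. This term always takes values in $[0,1]$.

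A *constraint* prescribes the integral of a term. Constraints can express identities between terms, by integrating squared differences. They can also prescribe $\iint B_{PQ}\Phi$ for any polynomial $\Phi$ in terms on $P$ and terms on $Q$.

**Lemma 14.** Let $u_1,\dots,u_k\colon[0,1]\to[0,1]$ be measurable. There is a frame whose sorts are copies of $[0,1]$, with a finite tuple of terms on each sort, called its *address*, such that:

1. On one sort $X$, the address $(t,\hat u_1,\dots,\hat u_k)$ of $x$ equals $(x,u_1(x),\dots,u_k(x))$.
2. Each block is a Borel function of the addresses of its two arguments.
3. The frame satisfies a finite set of constraints that determine it in the following sense. In every frame satisfying them, the addresses have the same distributions, and the blocks are the same functions of the addresses.

The list of sorts and the form of the constraints depend only on $k$. Only the real constants in the constraints depend on $u_1,\dots,u_k$.

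*Proof.*

*The orbit.* Put $\Gamma_j(q)=\int_0^qu_j$. Define states $\mathbf z_n=(e_n,m_n,q_n,c_n,\theta_{1,n},\dots,\theta_{k,n})$ by $\mathbf z_{n+1}=\Pi(\mathbf z_n)$, where
$$\Pi(e,m,q,c,(\theta_j)_j)=\big(0,\ m/2,\ 4q(1-q),\ 4c(1-c),\ (5\theta_j(1-\theta_j))_j\big).$$
Take $e_0=1$ and $m_0=1/2$, so that $m_n=2^{-n-1}$.

The substitution $q=\sin^2(\pi\omega)$ turns $q\mapsto4q(1-q)$ into doubling of $\omega$. Doubling has a dense orbit on the 2-torus, so we can choose $(q_0,c_0)$ such that the points $(q_n,c_n)$ are dense in $[0,1]^2$.

The map $\theta\mapsto5\theta(1-\theta)$ sends each of two closed intervals, one in $[0,1/2)$ and one in $(1/2,1]$, onto $[0,1]$. By nested compact sets, every sequence of these two intervals is followed by some orbit. Choose $\theta_{j,0}$ such that
$$\theta_{j,n}>\tfrac12\ \text{ if }\Gamma_j(q_n)\ge c_n,\qquad\theta_{j,n}<\tfrac12\ \text{ otherwise}.$$
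All state coordinates then lie in $[0,1]$, and so do the *slacks*
$$w_{j,n}=(2\theta_{j,n}-1)(\Gamma_j(q_n)-c_n).$$

*The frame.* It has the following sorts and blocks. All other blocks are zero.

- **Clocks.** Three sorts $A_0,A_1,A_2$ are each split into intervals $J_n$ of length $m_n$. Join $J_n$ in $A_0$ completely to $J_n$ in $A_1$, the latter to $J_n$ in $A_2$, and that one to $J_{n+1}$ in $A_0$.
- **Rulers.** All other sorts are rulers. They come in pairs $R,R'$ with block $\mathbf 1[x+y>1]$. The term $t=\deg_{RR'}$ on $R$ equals $x$, and likewise on $R'$. The sort $X$ is a ruler.
- **Storage.** To store a function $v$ on a sort $P$, add a new pair of rulers $R,R'$ with $B_{PR}(x,y)=\mathbf 1[y<v(x)]$. The term $\hat v=\deg_{PR}$ then equals $v$. We store every $u_j$ on $X$. On each clock, we store the coordinates of the function equal to $\mathbf z_n$ on $J_n$. On $A_0$, we also store the slacks.
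- **Inspection.** For each ruler $R$, choose a clock $A$ that has no storage block with $R$, taking $A=A_0$ for $R=X$. Put $B_{AR}(x,y)=\mathbf 1[y<q_n]$ for $x\in J_n$.

The address of a sort consists of its stored terms, together with $t$ if it is a ruler. Every constraint below holds in this frame. We argue in an arbitrary frame that satisfies them.

*Step 1: the clocks.* On $A_0$, impose $\int\hat e=1/2$ and $\hat e\,\|\hat{\mathbf z}-\mathbf z_0\|^2=0$. Since $\hat e\le1$, the state $\mathbf z_0$ has measure at least $1/2$ in $A_0$. Next impose
$$\iint B_{A_iA_{i+1}}(x,y)\,\|\hat{\mathbf z}(y)-\hat{\mathbf z}(x)\|^2=0,\qquad\deg_{A_iA_{i+1}}=\hat m\qquad(i=0,1),$$
$$\iint B_{A_2A_0}(x,y)\,\|\hat{\mathbf z}(y)-\Pi(\hat{\mathbf z}(x))\|^2=0,\qquad\deg_{A_2A_0}=\hat m/2.$$

Almost every point of $A_0$ in state $\mathbf z_n$ has degree $m_n$ into the points of $A_1$ in state $\mathbf z_n$. So if this state has positive measure in $A_0$, it has measure at least $m_n$ in $A_1$. In the same way, it has measure at least $m_n$ in $A_2$, and $\mathbf z_{n+1}$ has measure at least $m_{n+1}$ in $A_0$. By induction, these bounds hold for all $n$.

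The states are distinct and $\sum_n m_n=1$, so all the bounds are equalities. The degree constraints now force the clock blocks to be one on the intended rectangles. They vanish elsewhere.

*Step 2: the rulers.* For each ruler $R$ with inspecting clock $A$, impose
$$\hat q\,\deg_{AR}-T_{AR}t=\hat q^{\,2}/2\quad\text{on }A,\qquad\int_R(1-t)^2=1/3.$$
Since $0\le B_{AR}\le1$, the identity and Step 1 give
$$\int_R(q-t)_+\ge q^2/2$$
for every $q=q_n$. By density and continuity, this holds for all $q\in[0,1]$. Both sides have integral $1/6$ over $q$, so they are equal. Differentiating shows that $t$ is uniformly distributed on $R$.

*Step 3: threshold blocks.* Suppose that an intended block is $\mathbf 1[\Phi>0]$, where $\Phi$ is a polynomial in terms whose distributions are already determined and $\Phi\ne0$ almost everywhere. Then $\iint\Phi_+$ is a known number. The constraint that $\iint B\Phi$ equals this number forces $B=\mathbf 1[\Phi>0]$.

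Apply this to the ruler pairs with $\Phi=t(x)+t(y)-1$, and to the inspection blocks with $\Phi=\hat q(x)-t(y)$. Apply it also to the blocks storing state coordinates, with $\Phi=\hat v(x)-t(y)$.

*Step 4: the functions $u_j$.* Put $\widetilde\Gamma_j(q)=\int_X\mathbf 1[t<q]\,\hat u_j$. By Step 2, this is a continuous function from $[0,1]$ to $[0,1]$. Impose
$$(2\hat\theta_j-1)(T_{A_0X}\hat u_j-\hat c)=\hat w_j\quad\text{on }A_0.\tag{3}$$
By Step 3, $T_{A_0X}\hat u_j=\widetilde\Gamma_j(q_n)$ in state $\mathbf z_n$. The term $\hat w_j$ is a degree and hence nonnegative. So (3) and the choice of $\theta_{j,n}$ imply that $c_n$ never lies strictly between $\Gamma_j(q_n)$ and $\widetilde\Gamma_j(q_n)$. Since the points $(q_n,c_n)$ are dense, $\widetilde\Gamma_j=\Gamma_j$.

This says that $\mathbb E[\hat u_j\mid t]=u_j(t)$. The further constraint $\int_X\hat u_j^{\,2}=\int_0^1u_j^2$ gives $\hat u_j=u_j(t)$. Identity (3) now gives $\hat w_j=w_{j,n}$ in state $\mathbf z_n$.

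All address distributions are therefore determined. The argument of Step 3 forces the remaining storage blocks, and the zero blocks are forced by their densities. ∎

*Proof of Theorem 7.* Let $f_1,\dots,f_D$ witness $\operatorname{pd}(W)\le D$. After adding $f_0=1$ and rescaling affinely, we may assume that all $f_l$ take values in $[0,1]$. Put $g_l=T_Wf_l$, and apply Lemma 14 to the $2D+2$ functions $f_l$ and $g_l$.

*The graphon.* Set $B_{XX}=W$, and $B_{PP}=0$ for $P\ne X$. Replace each sort $P$ by two copies $P^+$ and $P^-$. For all sorts $P,Q$, including $P=Q$, place $B_{PQ}$ between copies with equal signs and $1-B_{PQ}$ between copies with different signs. All points now have the same degree.

Number the copies $Y_1,\dots,Y_M$, with $Y_1=X^+$, and add marker parts $Z_1,\dots,Z_M$. Join $Y_i$ completely to $Z_j$ when $j\le i$, and give the markers no other edges. Give each $Y_i$ measure $a$ and each $Z_j$ measure $b$, where $M(a+b)=1$ and $a/b$ is irrational.

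The resulting graphon $W^*$ contains $W$ on $Y_1$. Its degree is $Ma/2+ib$ on $Y_i$ and $(M-j+1)a$ on $Z_j$. These $2M$ numbers $\delta_1,\dots,\delta_{2M}$ are distinct.

We now prescribe the integrals of finitely many terms. Let $U$ be a graphon that agrees with $W^*$ on them.

*The parts.* Impose $\prod_i(T1-\delta_i)=0$. The Lagrange polynomials for the $\delta_i$, evaluated at $T1$, are then the indicators of a partition of $U$. Their integrals fix the measures of the parts. Prescribing edge densities between parts forces every block that is constantly zero or one in $W^*$. This includes the marker blocks and the blocks among $P^+,P^-$ for $P\ne X$.

The operator of any block can now be expressed by terms, using the indicators of the parts. So can the average over any $Y_i$, by passing through $Z_1$, which is joined to all of them. Hence the operators of complemented blocks can be expressed as well.

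*Blocks between different sorts.* Choose one copy of each sort, and complement the blocks between copies of different signs. This gives a frame inside $U$. Inside $W^*$, every such choice gives the frame of Lemma 14. Impose the constraints of that lemma for all choices. Impose also that the addresses of a part computed from different choices agree.

Each $Y_i$ in $U$ then has a well-defined address with the intended distribution. All blocks between copies of different sorts are the intended functions of the addresses.

*The copies of $W$.* Let $V$ be the block of $U$ between two copies of $X$, possibly the same one, complemented if the signs differ. Impose
$$T_V\hat f_l=\hat g_l\quad\text{and}\quad T_V^*\hat f_l=\hat g_l\qquad(0\le l\le D).$$
Let $\widetilde V$ on $[0,1]^2$ be the conditional expectation of $V$ given the uniform coordinates $t(x)$ and $t(y)$. Since $\hat f_l=f_l(t)$ and $\hat g_l=g_l(t)$, the graphon $(\widetilde V+\widetilde V^\top)/2$ maps every $f_l$ to $g_l$. It therefore equals $W$.

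By Lemma 6, $W$ is $\{0,1\}$-valued. As $\widetilde V$ and $V$ take values in $[0,1]$, it follows first that $\widetilde V=W$ and then that $V(x,y)=W(t(x),t(y))$.

Thus $U$ and $W^*$ are pullbacks of the same kernel along the maps that record a point's part and address. These maps have the same distribution, so $U$ and $W^*$ are weakly isomorphic. Apart from real constants, the terms used depend only on $D$. Let $\mathcal T_D$ be the finite set of trees that occur when they are expanded. ∎

### A.6 The equivalence and its limits

*Proof of Theorem 1.* Theorem 7 gives $3\Rightarrow2$, and Lemma 13 gives $2\Rightarrow1$.

For $1\Rightarrow3$, suppose that an MPNN with messages $f_1,\dots,f_D$ forces $W^*$, and that $W(x,y)=W^*(\gamma x,\gamma y)$. Take a perturbation of $W$ that is invisible for the functions $f_l(\gamma\,\cdot)$. Rescaled and extended by zero, it is an invisible perturbation of $W^*$. It vanishes by Lemma 12(2), so $\operatorname{pd}(W)\le D$. ∎

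*Proof of Corollary 8.* Suppose that $G$ has positive induced density in a graphon forced with message dimension $D$. By Lemmas 12(2) and 6, some matrix $\Phi$ of rank at most $2D$ has the sign pattern of $G$ off the diagonal. Add a small constant to make the diagonal nonzero. Then multiply entrywise by the matrix $(i-j)^2-\frac12\operatorname{sgn}\Phi_{ii}$, which has rank at most three. This makes the diagonal negative and preserves the other signs. Hence $\operatorname{sr}(G)\le6D+3$.

Conversely, suppose that all members of $\mathcal G$ have sign-rank at most $s$. On $[-1,1]^{2s}$ with the uniform measure, which we identify with $[0,1]$, let
$$W\big((a,b),(a',b')\big)=\mathbf 1\big[\langle a,b'\rangle+\langle a',b\rangle>0\big].$$
A factorization of a matrix witnessing $\operatorname{sr}(G)\le s$ realizes $G$ in $W$ with strict inequalities. So $G$ has positive induced density in $W$. By Lemma 6, $\operatorname{pd}(W)\le2s$, and Theorem 7 applies. ∎

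**Example.** The passage to induced subgraphons in Theorem 1 cannot be dropped. Partition $[0,1]$ into sets $A_i$ ($i\ge1$) and $B_{ij}$ ($i<j$) of positive measure. Let $W$ join $B_{ij}$ completely to $A_i\cup A_j$, and choose the measures so that the $A_i$ have distinct degrees.

Consider the kernel equal to $\frac12-(l-i)^2(l-j)^2$ between $B_{ij}$ and $A_l$, and to $-1$ elsewhere. It has finite rank, so $\operatorname{pd}(W)<\infty$ by Lemma 6. Points of $A_i$ see infinitely many degrees, while points of $B_{ij}$ see exactly those of $A_i$ and $A_j$. Hence two rounds separate all the sets. Thus $W$ satisfies every conclusion of Theorem 2.

Now fix an MPNN, and perturb the measures of the $B_{ij}$ with $j\le N$. Preserving the degrees and the aggregated messages at $A_1,\dots,A_N$, together with the final average, amounts to at most $N(D+1)+d_L$ homogeneous linear equations in $\binom N2$ unknowns. For large $N$, there is a small nonzero solution. It preserves the total measure, all features, the output, and the round-2 color of every $B_{ij}$. It changes the measure of at least one of these colors. So no MPNN recognizes $W$.
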